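\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Log-PDE Theorem\\ for Rough Signature Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature kernel compares two paths through their iterated integrals. Lemercier, Lyons and Salvi showed that for rough paths it can be approximated to high order by a finite system of linear PDEs. We give a short proof of their theorem, covering the system at every truncation level, its well-posedness and its rate of convergence. The unknowns come from the first row and column of a Gram matrix indexed by words. This matrix is multi-Toeplitz, so that row and column determine it, and the PDEs follow by bilinearity. The proof uses neither adjoints of tensor multiplication nor two-parameter rough integration. The rate comes from one dilation and one expansion of a product, with an explicit constant that is independent of the truncation level. The same computation gives an explicit finite difference scheme with the same rate.
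\end{abstract}

\section{Introduction}\label{sec:intro}

A kernel method sees its data only through inner products of features. It can therefore work with infinitely many features, as long as those inner products can be evaluated directly. For paths in a Euclidean space $V$, a natural choice of features is the signature, the series of all iterated integrals \cite{Lyons}. Kir\'aly and Oberhauser \cite{KO} gave algorithms for inner products of truncated signatures. Salvi, Cass, Foster, Lyons and Yang \cite{SCFLY} showed that for differentiable paths with velocities $x_u,y_v\in V$, the untruncated \emph{signature kernel} solves the Goursat problem
\begin{equation}\label{eq:goursat}
\partial_u\partial_v f=\ip{x_u}{y_v}f .
\end{equation}

Increments describe a rapidly oscillating path poorly. The log-ODE method replaces them by log-signatures truncated at a level $n$. It approximates the two signatures by solutions of
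\[
\dot\Z^x_u=\Z^x_u\,x_u,\qquad \dot\Z^y_v=\Z^y_v\,y_v,
\]
where the velocities now lie in $V\oplus\dots\oplus V^{\otimes n}$. Lemercier, Lyons and Salvi \cite{LLS} discovered that $f=\ip{\Z^x}{\Z^y}$ and the auxiliary functions
\[
\varphi^a=\ip{\Z^x e_a}{\Z^y},\qquad \psi^b=\ip{\Z^x}{\Z^y e_b},
\]
indexed by words of length less than $n$, still satisfy a closed system of PDEs. They showed that its solution is unique, and that with $N$ steps in each variable it approximates the signature kernel of two $p$-rough paths with an error of order $N^{1-(n+1)/p}$. We refer to these three statements together as the \emph{log-PDE theorem}.

In \cite{LLS} the system is computed by hand for $n=2$. For general $n$ it is derived by introducing the adjoints of left and right tensor multiplication, proving a commutation rule for them, and splitting each inner product according to the degrees of its factors. The error bound uses level-by-level estimates of the logarithm, obtained from a multinomial neo-classical inequality. Friz and Hager \cite{FH} carry the same derivation over to velocities with infinitely many levels, and obtain uniqueness from a separate a priori estimate. Cass, Crisan, Iannucci and Turner \cite{CCIT} give a different proof of the system for smooth rough paths, within a theory of two-parameter rough differential equations. Both papers go well beyond \cite{LLS} in directions that we do not pursue.

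Our proof starts from the Gram matrix $G_{a,b}=\ip{\Z^x e_a}{\Z^y e_b}$. If we view $x$ and $y$ as column vectors indexed by words, bilinearity alone gives
\begin{equation}\label{eq:intro}
\partial_u\partial_v f=x^\top Gy,\qquad \partial_v\varphi^a=(Gy)_a,\qquad \partial_u\psi^b=(x^\top G)_b .
\end{equation}
Last letters cancel in $G$, in the sense that $G_{ai,bj}=\delta_{ij}G_{a,b}$. So every entry that occurs in \eqref{eq:intro} is either zero or one of the unknowns, and \eqref{eq:intro} is already the closed system, for every $n$. The same fact makes its integral operator a contraction. For the rate, we dilate each local signature until it is within $1/2$ of the unit, where the logarithm and the exponential are bounded by their power series. We then multiply out the product of the local approximations and apply Chen's identity. This last step also removes the need for a stability estimate that is incomplete in \cite{LLS} when $p>1$ (Remark~\ref{rem:stability}). The only result we use from rough path theory is the extension theorem, which is needed to define the kernel.

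The tools themselves are familiar. Cancellation of last letters already underlies \eqref{eq:goursat} and the computations in \cite{LLS}. Matrices with this property are the \emph{multi-Toeplitz} matrices of Popescu \cite{Popescu}. Arrays indexed by pairs of words also arise when the kernel is treated as a jointly controlled path \cite{CP,CCIT}. The exponentially weighted norm is due to Bielecki \cite{Bielecki}, and a similar weight drives the Picard iteration in \cite{LLS}. Dilations are standard in rough path theory \cite{FV}, and the product expansion is the classical proof that a stable difference scheme remains stable under small perturbations \cite{RM}. Our contribution is to combine them into a short proof.

\subsection{Outline}
Section~\ref{sec:def} fixes notation, and Section~\ref{sec:logode} states the two error estimates for the signature. Section~\ref{sec:main} presents the system for $n=2$, its uniqueness, and the rate for all $n$. Section~\ref{sec:general} treats the system for all $n$. Section~\ref{sec:example} checks the equations on an example with a closed form, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendices~\ref{app:error} and~\ref{app:main}. Theorem numbers from \cite{LLS}, and our comments on that paper, refer to its arXiv text.

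\section{Main definitions}\label{sec:def}

Let $e_1,\dots,e_d$ be an orthonormal basis of $V$. The symbols $a,b,c$ always denote \emph{non-empty} words in the alphabet $\{1,\dots,d\}$. We write $|a|$ for length, $ab$ for concatenation, and $e_a=e_{i_1}\otimes\dots\otimes e_{i_k}$ for $a=i_1\cdots i_k$. The algebra of tensor series $T((V))=\prod_{k\ge0}V^{\otimes k}$ has unit $\one$ and product $e_ae_b=e_{ab}$. For $\A\in T((V))$ we denote by $\A^a$ the coefficient of $e_a$, by $\pi_k\A$ the component at level $k$, and by $\pi_{\le n}\A$ the sum of the components at levels $0,\dots,n$.

Give $V^{\otimes k}$ the Euclidean norm $|\cdot|$ for which the $e_a$ are orthonormal, and set
\[
\|\A\|=\sum_{k\ge0}|\pi_k\A|,\qquad
\ip{\A}{\B}=\sum_{k\ge0}\ip{\pi_k\A}{\pi_k\B}.
\]
The series with $\|\A\|<\infty$ form a Banach algebra $E$, on which $|\ip{\A}{\B}|\le\|\A\|\|\B\|$. Right multiplication by $e_i$ appends the letter $i$ to every basis word, so
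\begin{equation}\label{eq:cancel}
\ip{\A e_i}{\B e_j}=\delta_{ij}\ip{\A}{\B}\qquad(\A,\B\in E).
\end{equation}

The maps $\exp$ and $\log$ are given by their power series, and $\log_n=\pi_{\le n}\circ\log$. If $\pi_0\A=1$, then $\exp(\log_n\A)$ agrees with $\exp(\log \A)=\A$ at levels $0,\dots,n$. For $\lambda>0$, the \emph{dilation} $\sigma_\lambda$ multiplies level $k$ by $\lambda^k$. It is an automorphism of the graded algebra $T((V))$, so it commutes with $\exp$, $\log_n$ and $\pi_{\le n}$.

\subsection{Rough paths}
Fix $p\ge1$. A \emph{control} is a continuous function $\omega(s,t)\ge0$, defined for $0\le s\le t\le T$, such that $\omega(s,r)+\omega(r,t)\le\omega(s,t)$. Put
\[
\beta(p)=p^2\Big(1+\sum_{r\ge3}\big(\tfrac{2}{r-2}\big)^{(\lfloor p\rfloor+1)/p}\Big).
\]
The terms $r=3,4$ show that $\beta(p)\ge4p^2$. We use the same normalisation of controls as \cite{LLS}.

\begin{definition}[Rough path and signature]
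A \emph{$p$-rough path $\X$ controlled by $\omega$} is a continuous family $S_{s,t}$ of tensors truncated at level $\lfloor p\rfloor$, with $\pi_0S_{s,t}=1$, which satisfies Chen's identity and the factorial bound
\begin{equation}\label{eq:rough}
S_{s,r}S_{r,t}=S_{s,t}\quad(s\le r\le t),\qquad
|\pi_kS_{s,t}|\le\frac{\omega(s,t)^{k/p}}{\beta(p)\,\Gamma(1+k/p)}\quad(k\ge1)
\end{equation}
up to that level. Lyons' extension theorem (\cite[Theorem 2.2.1]{Lyons}, \cite[Theorem 3.7]{LCL}) states that such a family extends uniquely to $T((V))$ with \eqref{eq:rough} holding at all levels. The extension is the \emph{signature} $S(\X)$. The \emph{signature kernel} of $\X$ and $\Y$ is $\ip{S(\X)_{0,T}}{S(\Y)_{0,T}}$.
\end{definition}

The rough paths in \cite{LLS} are also geometric, but we will not need this. Summing the factorial bound gives, for all $s\le t$,
\begin{equation}\label{eq:M}
\|S(\X)_{s,t}\|\le M:=1+\sum_{k\ge1}\frac{\omega(0,T)^{k/p}}{\beta(p)\,\Gamma(1+k/p)}<\infty .
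\end{equation}

\section{The log-ODE method for the signature}\label{sec:logode}

A \emph{velocity of degree $n$} is an integrable function $x:[0,T]\to V\oplus\dots\oplus V^{\otimes n}$. Given $\A\in E$, we write $\Z^x$ for the solution in $E$ of the linear equation
\begin{equation}\label{eq:ode}
\Z^x_u=\A+\int_0^u\Z^x_r\,x_r\,dr .
\end{equation}
For constant $x$ it is $\Z^x_u=\A\exp(ux)$.

Let $\X$ be a $p$-rough path controlled by $\omega$, with signature $S$, and let $n\ge\lfloor p\rfloor$. On a partition $0=t_0<\dots<t_N=T$, the step-$n$ log-ODE method takes $\A=\one$ and
\begin{equation}\label{eq:velocity}
x_u=\frac{\log_nS_{t_i,t_{i+1}}}{t_{i+1}-t_i}\qquad(t_i\le u<t_{i+1}).
\end{equation}
Its output is
\begin{equation}\label{eq:output}
\Z^x_T=\exp(\log_nS_{t_0,t_1})\cdots\exp(\log_nS_{t_{N-1},t_N}).
\end{equation}
The next two lemmas, proved in Appendix~\ref{app:error}, bound the local and global errors. They also cover the Euler step $\pi_{\le n}S_{s,t}$, which we use in Section~\ref{sec:discrete}.

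\begin{lemma}\label{lem:local}
Suppose that $e\,\omega(s,t)\le1$, and let $Q$ be either $\exp(\log_nS_{s,t})$ or $\pi_{\le n}S_{s,t}$. Then
\[
\|Q-S_{s,t}\|\le\tfrac32\,\big(e\,\omega(s,t)\big)^{(n+1)/p}.
\]
\end{lemma}

Call the partition \emph{admissible} if $e\,\omega(t_i,t_{i+1})\le1$ for all $i$, and set
\begin{equation}\label{eq:hK}
h=\max_i\big(e\,\omega(t_i,t_{i+1})\big)^{\frac{n+1}{p}-1},\qquad
K=M\big(e^{5M\omega(0,T)}-1\big).
\end{equation}
Since $n+1>p$, an admissible partition has $h\le1$. The constant $K$ depends only on $p$ and $\omega(0,T)$.

\begin{lemma}\label{lem:global}
Let the partition be admissible, and let $Q_i$ be either approximation of $S_{t_i,t_{i+1}}$ in Lemma~\ref{lem:local}. Then $\|Q_0\cdots Q_{N-1}-S_{0,T}\|\le Kh$.
\end{lemma}

\begin{remark}\label{rem:stability}
The proof of \cite[Lemma 3.4]{LLS} telescopes the error and therefore needs to bound partial products of the $Q_i$. The bound displayed there has the form $\exp\big(n\sum_i(e\,\omega(t_i,t_{i+1}))^{1/p}\big)$. For $p>1$ it is not uniform over partitions: with $\omega(s,t)=t-s$ and equal steps, the sum has order $N^{1-1/p}$. Our proof requires no bound on partial products.
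\end{remark}

\section{Main result}\label{sec:main}

We begin with $n=2$, the first case in which auxiliary functions appear. The three theorems of this section are Theorems 4.1, 4.3 and 4.4 of \cite{LLS}. They are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:two}
Let $\X,\Y$ be $p$-rough paths and $\A,\B\in E$. Put $x=\log_2S(\X)_{s,s'}$ and $y=\log_2S(\Y)_{t,t'}$, and let $\Z^x_u=\A\exp(ux)$ and $\Z^y_v=\B\exp(vy)$. Then the functions
\[
f_{u,v}=\ip{\Z^x_u}{\Z^y_v},\qquad
\varphi^j_{u,v}=\ip{\Z^x_ue_j}{\Z^y_v},\qquad
\psi^j_{u,v}=\ip{\Z^x_u}{\Z^y_ve_j}
\]
satisfy, everywhere on $[0,1]^2$,
\begin{equation}\label{eq:two}
\begin{gathered}
\partial_u\partial_vf=\gamma f+\sum_{j}\alpha^j\varphi^j+\sum_j\beta^j\psi^j,\\
\partial_v\varphi^j=y^jf+\sum_iy^{ij}\psi^i,\qquad
\partial_u\psi^j=x^jf+\sum_ix^{ij}\varphi^i,
\end{gathered}
\end{equation}
where $\gamma=\ip{x}{y}$, $\alpha^j=\sum_ix^{ji}y^i$ and $\beta^j=\sum_ix^iy^{ji}$. Their boundary values are obtained by substituting $\Z^x_0=\A$ or $\Z^y_0=\B$ in the definitions.
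\end{theorem}

\begin{remark}\label{rem:index}
In \cite[Theorem 4.1]{LLS}, the coefficients $\alpha^j$ and $\beta^j$ are printed with $ij$ in place of $ji$. This reverses their signs, because the second level of a geometric log-signature is antisymmetric. The order used here agrees with the general formula in \cite[Theorem 5.3]{LLS}, and the example in Section~\ref{sec:example} confirms it.
\end{remark}

On a grid, the coefficients change from cell to cell. The equations are then read in integrated form, as in \eqref{eq:integrated} below.

\begin{theorem}\label{thm:unique}
Let the coefficients in \eqref{eq:two} be formed from piecewise constant functions $x=x_u$ and $y=y_v$. Prescribe continuous boundary values $f_{u,0}$, $f_{0,v}$, $\varphi_{u,0}$ and $\psi_{0,v}$, the first two agreeing at the origin. Then \eqref{eq:two} has exactly one continuous solution.
\end{theorem}

The error estimate holds for every $n$. It concerns the step-$n$ system \eqref{eq:system} of the next section, which is \eqref{eq:goursat} for $n=1$ and \eqref{eq:two} for $n=2$.

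\begin{theorem}\label{thm:rate}
Let $p\ge1$ and $n\ge\lfloor p\rfloor$, and let $\X,\Y$ be $p$-rough paths controlled by $\omega_x,\omega_y$. Take integers $N\ge e\,\omega_x(0,T)$ and $N'\ge e\,\omega_y(0,T)$, and partitions $(s_i)_{i=0}^N$ and $(t_j)_{j=0}^{N'}$ of $[0,T]$ with
\[
\omega_x(s_i,s_{i+1})\le\omega_x(0,T)/N,\qquad \omega_y(t_j,t_{j+1})\le\omega_y(0,T)/N'.
\]
Let $x,y$ be the corresponding velocities \eqref{eq:velocity}. Let $(f,\varphi,\psi)$ solve the step-$n$ system with $f_{u,0}=f_{0,v}=1$, $\varphi_{u,0}=0$ and $\psi_{0,v}=0$. Then
\begin{equation}\label{eq:rate}
\big|\ip{S(\X)_{0,T}}{S(\Y)_{0,T}}-f_{T,T}\big|
\le C\max\Big\{\frac{e\,\omega_x(0,T)}{N},\frac{e\,\omega_y(0,T)}{N'}\Big\}^{\frac{n+1}{p}-1}.
\end{equation}
One may take $C=K_xM_y+(M_x+K_x)K_y$, with the constants \eqref{eq:M} and \eqref{eq:hK} of the two paths. In particular, $C$ depends only on $p$, $\omega_x(0,T)$ and $\omega_y(0,T)$.
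\end{theorem}

\section{The general case}\label{sec:general}

\subsection{The step-$n$ system}
Fix $n\ge1$. A \emph{state} is a real vector $\Phi=(f,(\varphi^c),(\psi^c))$, where $c$ ranges over the words with $1\le|c|\le n-1$.

\begin{definition}[Multi-Toeplitz matrix of a state]
The matrix $G[\Phi]$ is indexed by words $a,b$ with $1\le|a|,|b|\le n$, and has entries
\begin{equation}\label{eq:G}
G[\Phi]_{a,b}=
\begin{cases}
f&\text{if }a=b,\\
\varphi^c&\text{if }a=cb,\\
\psi^c&\text{if }b=ca,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
\end{definition}

In the two middle cases $|c|\le n-1$, so the definition involves only coordinates of $\Phi$. Let $x,y$ be velocities of degree $n$, viewed as column vectors $(x^a)$ and $(y^b)$. The \emph{step-$n$ system} is
\begin{equation}\label{eq:system}
\partial_u\partial_vf=x_u^\top G[\Phi]\,y_v,\qquad
\partial_v\varphi^a=\big(G[\Phi]\,y_v\big)_a,\qquad
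\partial_u\psi^b=\big(x_u^\top G[\Phi]\big)_b,
\end{equation}
for $|a|,|b|\le n-1$. A \emph{solution} is a continuous state-valued function on $[0,T]^2$ that satisfies the integrated equations
\begin{equation}\label{eq:integrated}
\Phi=H+\T\Phi .
\end{equation}
Here $H_{u,v}=(f_{u,0}+f_{0,v}-f_{0,0},\,\varphi_{u,0},\,\psi_{0,v})$ holds the boundary data, and the $f$, $\varphi^a$ and $\psi^b$ coordinates of $(\T\Phi)_{u,v}$ are
\begin{equation}\label{eq:T}
\int_0^u\!\!\int_0^v x_r^\top G[\Phi_{r,q}]\,y_q\,dq\,dr,\qquad
\int_0^v\big(G[\Phi_{u,q}]\,y_q\big)_a\,dq,\qquad
\int_0^u\big(x_r^\top G[\Phi_{r,v}]\big)_b\,dr .
\end{equation}
When $x$ and $y$ are continuous, the solution in part (i) below satisfies \eqref{eq:system} pointwise.

\begin{theorem}\label{thm:general}
Let $x,y$ be velocities of degree $n$.
\begin{enumerate}
\item[(i)] Let $\Z^x,\Z^y$ solve \eqref{eq:ode} with initial values $\A,\B\in E$. Then
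\begin{equation}\label{eq:state}
f_{u,v}=\ip{\Z^x_u}{\Z^y_v},\qquad
\varphi^c_{u,v}=\ip{\Z^x_ue_c}{\Z^y_v},\qquad
\psi^c_{u,v}=\ip{\Z^x_u}{\Z^y_ve_c}
\end{equation}
is a solution of the step-$n$ system.
\item[(ii)] For every continuous $H$, equation \eqref{eq:integrated} has exactly one continuous solution.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\subsection{Recovering the tensor form}
Substituting \eqref{eq:G} in \eqref{eq:system} gives
\begin{equation}\label{eq:expanded}
\begin{aligned}
\partial_u\partial_vf&=\ip{x}{y}f+\sum_c\Big(\sum_bx^{cb}y^b\Big)\varphi^c+\sum_c\Big(\sum_ax^ay^{ca}\Big)\psi^c,\\
\partial_v\varphi^a&=y^af+\sum_{cb=a}\varphi^cy^b+\sum_c\psi^cy^{ca},\\
\partial_u\psi^b&=x^bf+\sum_{ca=b}\psi^cx^a+\sum_c\varphi^cx^{cb},
\end{aligned}
\end{equation}
where coordinates of $x$ and $y$ above level $n$ are zero. This is \cite[Theorem 5.3]{LLS} written in coordinates. In the notation used there, the two brackets are the $c$-coordinates of $R^*_y(x)$ and $R^*_x(y)$. The second line is the $a$-coordinate of $yf+\varphi\otimes y+L^*_\psi(y)$, and the third is the $b$-coordinate of $xf+\psi\otimes x+L^*_\varphi(x)$. We omit the level-zero variables of \cite{LLS}, which vanish by definition.

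\subsection{Smooth rough paths}
The signature of a level-$n$ smooth rough path solves \eqref{eq:ode} with $\A=\one$ and with its diagonal derivative as velocity \cite{BFPP}. So Theorem~\ref{thm:general} also gives the exact PDE for the kernel of two such paths. The version in \cite[Section 5.4]{LLS} interchanges the names $\varphi,\psi$ and retains their level-$n$ components. To obtain it, regard $x$ and $y$ as velocities of degree $n+1$.

\subsection{A discretisation with the same rate}\label{sec:discrete}
It is left open in \cite{LLS} whether the discretisation proposed there preserves the rate \eqref{eq:rate}. We do not analyse that algorithm. However, the proof of Theorem~\ref{thm:general}(i) applies equally to differences, and leads to a scheme that does preserve the rate.

\begin{corollary}\label{cor:discrete}
In the setting of Theorem~\ref{thm:rate}, put $\bar x_i=\pi_{\le n}S(\X)_{s_i,s_{i+1}}-\one$ and $\bar y_j=\pi_{\le n}S(\Y)_{t_j,t_{j+1}}-\one$. Start from $f_{i,0}=f_{0,j}=1$, $\varphi_{i,0}=0$, $\psi_{0,j}=0$, and for $0\le i<N$ and $0\le j<N'$ set
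\begin{gather*}
f_{i+1,j+1}=f_{i+1,j}+f_{i,j+1}-f_{i,j}+\bar x_i^\top G[\Phi_{i,j}]\,\bar y_j,\\
\varphi^a_{i,j+1}=\varphi^a_{i,j}+\big(G[\Phi_{i,j}]\,\bar y_j\big)_a,\qquad
\psi^b_{i+1,j}=\psi^b_{i,j}+\big(\bar x_i^\top G[\Phi_{i,j}]\big)_b .
\end{gather*}
Then \eqref{eq:rate} holds with $f_{N,N'}$ in place of $f_{T,T}$.
\end{corollary}

The recursion computes the inner product of two step-$n$ Euler approximations exactly. Such approximations were used for truncated signature kernels in \cite{KO,CO}. For Euler estimates for linear equations that also decay factorially in $n$, see \cite{FPL}.

\section{An exact illustration}\label{sec:example}

Take $d=n=2$, $x=e_{12}-e_{21}$ and $y=e_2$. These are the step-$2$ log-signatures of a loop of unit area and of a unit segment. With $\A=\one$ and $\B=e_1$ we have $\Z^x_u=\exp(ux)$ and $\Z^y_v=e_1\exp(ve_2)$. The letter $1$ occurs exactly once in each word of $\Z^y_v$, and exactly $m$ times in each word of the $m$th power of $x$. Each inner product therefore involves a single power of $x$, and
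\[
f=uv,\qquad \varphi^1=1,\qquad \varphi^2=\tfrac12uv^2,\qquad
\psi^1=-\tfrac14u^2v^2,\qquad \psi^2=u .
\]
These functions satisfy \eqref{eq:two}, which here reads
\[
\partial_u\partial_vf=\varphi^1,\qquad \partial_v\varphi^1=0,\qquad \partial_v\varphi^2=f,\qquad
\partial_u\psi^1=-\varphi^2,\qquad \partial_u\psi^2=\varphi^1 .
\]
The other index order in Remark~\ref{rem:index} would give $\partial_u\partial_vf=-\varphi^1$, which fails.

\section{Conclusion and future directions}\label{sec:conclusion}

The log-PDE system closes because a multi-Toeplitz matrix is determined by its first row and column. Its rate of convergence follows from the factorial bound and Chen's identity. We have made no attempt to optimise the constant $K$, which grows very quickly with $\omega(0,T)$. A sharper constant would help in choosing $n$ and $N$ in practice, as would a numerical comparison of Corollary~\ref{cor:discrete} with the algorithm of \cite{LLS}.

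\appendix

\section{Proofs of the error estimates}\label{app:error}

\subsection{Local error}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
If $\omega(s,t)=0$, then $Q=S_{s,t}=\one$. Otherwise put $\lambda=(e\,\omega(s,t))^{-1/p}\ge1$ and $P=\sigma_\lambda S_{s,t}$. Since $\beta(p)\ge4p^2$ and $\Gamma\ge\frac12$ on $[1,\infty)$, the factorial bound \eqref{eq:rough} gives
\[
\|P-\one\|\le\frac1{2p^2}\sum_{k\ge1}e^{-k/p}\le\frac1{2p}\le\frac12 .
\]
Truncation does not increase the norm, so the power series of $\log$ and $\exp$ give
\[
\|\log_nP\|\le\sum_{k\ge1}\frac{2^{-k}}k=\ln2,\qquad
\|\exp(\log_nP)-\one\|\le e^{\ln2}-1=1 .
\]
Now $\sigma_\lambda Q$ is $\exp(\log_nP)$ or $\pi_{\le n}P$, so in either case $\|\sigma_\lambda Q-\one\|\le1$. The difference $Q-S_{s,t}$ vanishes at levels $0,\dots,n$, and $\lambda\ge1$. Hence
\[
\lambda^{n+1}\|Q-S_{s,t}\|\le\|\sigma_\lambda Q-P\|\le\tfrac32 .\qedhere
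\]
\end{proof}

\subsection{Global error}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Write $Q_i=S_{t_i,t_{i+1}}+D_i$. By Lemma~\ref{lem:local} and superadditivity,
\[
\sum_i\|D_i\|\le\tfrac32\,h\sum_ie\,\omega(t_i,t_{i+1})\le5\,\omega(0,T)\,h .
\]
Multiply out $Q_0\cdots Q_{N-1}$. The term with no factor $D_i$ is $S_{0,T}$. In every other term, Chen's identity merges each run of consecutive signatures, leaving
\[
S_{0,t_{i_1}}\,D_{i_1}\,S_{t_{i_1+1},t_{i_2}}\,D_{i_2}\cdots D_{i_k}\,S_{t_{i_k+1},T}
\qquad(i_1<\dots<i_k).
\]
By \eqref{eq:M}, this has norm at most $M^{k+1}\|D_{i_1}\|\cdots\|D_{i_k}\|$. Summing over all non-empty sets of indices,
\[
\|Q_0\cdots Q_{N-1}-S_{0,T}\|\le M\Big(\prod_i\big(1+M\|D_i\|\big)-1\Big)
\le M\big(e^{5M\omega(0,T)h}-1\big)\le Kh .
\]
The last step uses convexity of the exponential and $0\le h\le1$.
\end{proof}

\section{Proofs of the main results}\label{app:main}

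\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) Let $\Phi$ be the state \eqref{eq:state}, and let $1\le|a|,|b|\le n$. Use \eqref{eq:cancel} to remove the last letters of $a$ and $b$ from $\ip{\Z^xe_a}{\Z^ye_b}$, one pair at a time. If two different letters meet, the result is $0$. Otherwise at least one word runs out, and what remains is $f$ if $a=b$, $\varphi^c$ if $a=cb$, and $\psi^c$ if $b=ca$. Thus
\begin{equation}\label{eq:gram}
\ip{\Z^xe_a}{\Z^ye_b}=G[\Phi]_{a,b}.
\end{equation}
Since $\dot\Z^x=\sum_ax^a\,\Z^xe_a$ and $\dot\Z^y=\sum_by^b\,\Z^ye_b$, it follows that
\[
\ip{\dot\Z^x}{\dot\Z^y}=x^\top G[\Phi]\,y,\qquad
\ip{\Z^xe_a}{\dot\Z^y}=\big(G[\Phi]\,y\big)_a,\qquad
\ip{\dot\Z^x}{\Z^ye_b}=\big(x^\top G[\Phi]\big)_b .
\]
These are the equations \eqref{eq:system}. The inner product is bounded on $E$, so it commutes with integration in $u$ and $v$, and \eqref{eq:integrated} follows.

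(ii) By dominated convergence, the linear map $\T$ preserves continuity. Put
\[
\xi(u)=2\int_0^u\sum_a|x^a_r|\,dr,\qquad \eta(v)=2\int_0^v\sum_b|y^b_q|\,dq,
\]
and give the continuous state-valued functions the complete norm
\[
\|\Phi\|_*=\sup_{u,v}e^{-\xi(u)-\eta(v)}|\Phi_{u,v}|_\infty,
\]
where $|\cdot|_\infty$ is the largest absolute value of a coordinate. Each entry of $G[\Phi_{u,v}]$ is zero or a coordinate of $\Phi_{u,v}$, so its absolute value is at most $\|\Phi\|_*\,e^{\xi(u)+\eta(v)}$. Moreover,
\[
\int_0^u\sum_a|x^a_r|\,e^{\xi(r)}\,dr\le\tfrac12e^{\xi(u)},\qquad
\int_0^v\sum_b|y^b_q|\,e^{\eta(q)}\,dq\le\tfrac12e^{\eta(v)} .
\]
Each integration in \eqref{eq:T} therefore contributes a factor $\frac12$, and $\|\T\Phi\|_*\le\frac12\|\Phi\|_*$. Hence $\mathrm{id}-\T$ is invertible.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:two} and~\ref{thm:unique}]
Take $n=2$ in Theorem~\ref{thm:general}. The auxiliary functions are then indexed by single letters. The sums over $cb=a$ and $ca=b$ in \eqref{eq:expanded} are empty, and what remains is \eqref{eq:two}.
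\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $\A=\B=\one$, the state \eqref{eq:state} has the prescribed boundary values. Theorem~\ref{thm:general} therefore gives $f_{T,T}=\ip{\Z^x_T}{\Z^y_T}$. Write $S^x=S(\X)_{0,T}$ and $S^y=S(\Y)_{0,T}$, and let $\varepsilon\le1$ be the factor multiplying $C$ in \eqref{eq:rate}. Both partitions are admissible with $h\le\varepsilon$. By \eqref{eq:output}, Lemma~\ref{lem:global} and \eqref{eq:M},
\begin{align*}
\big|\ip{S^x}{S^y}-\ip{\Z^x_T}{\Z^y_T}\big|
&\le\|S^x-\Z^x_T\|\,\|S^y\|+\|\Z^x_T\|\,\|S^y-\Z^y_T\|\\
&\le K_xM_y\,\varepsilon+(M_x+K_x)K_y\,\varepsilon .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Define $\Z^x_0=\Z^y_0=\one$, $\Z^x_{i+1}-\Z^x_i=\Z^x_i\bar x_i$ and $\Z^y_{j+1}-\Z^y_j=\Z^y_j\bar y_j$. Form the states \eqref{eq:state} from $\Z^x_i$ and $\Z^y_j$. Identity \eqref{eq:gram} holds for any two elements of $E$, so by bilinearity these states satisfy the stated recursion and its initial conditions. The recursion is explicit, and hence $f_{N,N'}=\ip{\Z^x_N}{\Z^y_{N'}}$. Both arguments are products of Euler steps. Lemma~\ref{lem:global} applies to them, and the last display in the proof of Theorem~\ref{thm:rate} gives the bound.
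\end{proof}

\end{document}
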